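# THE PRIVACY COST OF FORGETTING: WHEN ACCURATE UNLEARNING IN GAUSSIAN BILINEAR REGRESSION REVEALS THE RETAINED RECORDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unlearning update is meant to concern the record that leaves. We show that accurate updates also describe the records that stay. We study ridge bilinear regression with $n$ independent Gaussian feature pairs in dimension $d$, with $n$ proportional to $d^2$, fixed regularization, and $k$ nonadaptive deletions, where $d\log^4d\le k=o(n)$. In this model, updates of sublinear rank are known to leave a relative squared error $\chi>0$. We prove that $\chi$ is a privacy threshold for every unlearning procedure. Suppose that the published updates determine the directions of the retraining corrections with mean squared error $\mathcal E$. An observer who knows the data distribution and the procedure, but no record, can then output polynomially many candidates whose best matches to the retained feature pairs have mean cosine at least $1-\mathcal E/\chi$, up to an arbitrarily small loss. This bound is asymptotically attained at every error in $[0,\chi]$. In particular, about $\sqrt n$ deletions with vanishing error disclose almost all retained feature pairs up to sign, and this number is optimal up to logarithms. For independent observations, any fixed error below $\chi$ therefore requires $\Omega(d^3)$ stored bits and excludes differential privacy. The general attack is not computationally efficient. Under exact retraining, however, one eigenvector computation recovers the direction of a retained feature vector from its partner.

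## 1 INTRODUCTION

A service that honors deletion requests publishes a new model after each one. The usual standard for these models is agreement with retraining (Cao and Yang, 2015). The change that retraining produces depends on the deleted record. Through the curvature of the loss, it also depends on every other record.

Anonymous (2027) analyzes this change for the predictor $x^\top Wz$, with $W\in\mathbb R^{d\times d}$, fitted by ridge regression to $n\asymp d^2$ Gaussian feature pairs. A fraction $1-\chi$ of the squared norm of the correction lies along the rank-one gradient of the deleted record. The remaining fraction $\chi$ is spread over order $d$ singular directions, so sublinear rank captures none of it. That result concerns one format for the update. It leaves open whether another format, a better curvature approximation or a private estimate of the Hessian could do better. We ask: *what does the remaining fraction contain, and can any procedure reproduce it without disclosing the retained data?*

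We answer this question in the same model, for $k$ deletions fixed in advance with $d\log^4d\le k=o(n)$. The procedure is arbitrary. It may be randomized, use all the data, and be designed to mislead an observer. Let $\mathcal E$ be the mean squared error with which its output determines the directions of the $k$ corrections. Let $\mathcal X$ be the mean cosine between a retained record and its best match in a list of polynomial size computed from that output. For the best observer, we prove

$$\mathcal X\ \ge\ 1-\frac{\mathcal E}{\chi}\tag{1}$$

asymptotically, up to an arbitrarily small loss. Equality is possible at every $\mathcal E\in[0,\chi]$.

At error $\chi$, the deleted gradients suffice and nothing need be exposed. Every fixed improvement on $\chi$ exposes a positive fraction of the retained records, with cosine bounded away from zero. Vanishing error exposes almost all of them. Since $d\asymp\sqrt n$, this happens after a vanishing fraction of the records has been deleted. The observer makes no request and sees no deleted record.

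Inequality (1) also gives lower bounds that do not mention rank. An output of error $\varepsilon<\chi$ carries at least $(\log(\chi/\varepsilon)-o(1))\,nd$ nats about the retained features. For independent observations, neither a summary of $o(d^3)$ bits nor a differentially private procedure can therefore improve on the gradient direction.

The observer in (1) samples from a posterior distribution, and we do not know how to do this efficiently. For exact retraining we also give a polynomial-time attack, which recovers the direction of $x_i$ when $z_i$ is known.

## 2 RELATED WORK

The model, the constant $\chi$ and its scalar identities come from Anonymous (2027). That paper determines the best rank-$r$ error for one deletion and does not study what the correction discloses.

Most attacks on unlearning target the deleted record (Chen et al., 2021; Bertran et al., 2024). Hayes et al. (2024) observe empirically that membership leakage can also increase for retained records. The closest work is by Cohen et al. (2026), who identify reconstruction of undeleted data as a risk of imitating retraining. They design a task that encodes counting queries, so that an attacker who controls and deletes $\omega(1)$ points recovers almost the whole dataset. Quan and Montana (2026) recover aggregate ridge statistics by actively probing a federated system. Our result concerns a standard learner, a passive observer and individual records, and it locates the exact error at which reconstruction becomes unavoidable. It needs more deletions than the construction of Cohen et al., and Proposition 5 shows that this is necessary here.

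That many accurate answers permit reconstruction goes back to Dinur and Nissim (2003). Memory lower bounds for unlearning are proved by Cherapanamjeri et al. (2025), using the eluder dimension, and by Radić et al. (2026), using the entropy of discrete retraining targets. Our bound applies to a continuous model at every accuracy better than that of a gradient step. Tensor decomposition can recover components from an accurately known moment tensor (Ma et al., 2016). Our observer sees the inverse Hessian in only $k=o(d^2)$ directions, with errors that may be adversarial and of constant relative size.

The proof uses several known ideas. Comparing the truth with a posterior sample is standard in Bayesian inference (Zdeborová and Krzakala, 2016). Products of minibatch Hessians are used for inversion by Agarwal et al. (2017). Bounding a bias by mutual information follows Russo and Zou (2016) and Xu and Raginsky (2017). The new step is Proposition 2, which compares the inverse Hessians of two samples under an *arbitrary* coupling.

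## 3 DELETION, ERROR AND EXPOSURE

We identify $\mathbb R^{d\times d}$ with $\mathbb R^p$, where $p:=d^2$. We write $|w|$ for the Euclidean norm, $\hat w:=w/|w|$, and $\|\cdot\|$ for the operator norm. An observation is $(x_i,z_i,y_i)$, and $\phi_i:=\operatorname{vec}(x_iz_i^\top)$.

Put $N:=n-k$. Observations $N+1,\dots,n$ are deleted in this order. After $s$ deletions, the remaining indices are $I_s:=\{1,\dots,n\}\setminus\{N+1,\dots,N+s\}$, and $W_s$ minimizes

$$\frac1{2n}\sum_{i\in I_s}(\langle W,\phi_i\rangle-y_i)^2+\frac\lambda2|W|^2 .$$

Let $e_s:=\langle W_{s-1},\phi_{N+s}\rangle-y_{N+s}$. Subtracting consecutive normal equations gives

$$\Delta_s:=W_s-W_{s-1}=\frac{e_s}{n}H_s^{-1}\phi_{N+s},\qquad H_s:=\lambda I+\frac1n\sum_{i\in I_s}\phi_i\phi_i^\top .\tag{2}$$

**Assumption 1.** All $x_i,z_i$ are independent with law $\mathcal N(0,I_d)$. The regularization $\lambda>0$ is fixed, $d^2/n\to\gamma\in(0,\infty)$, and $1\le k=o(n)$. The responses may have any joint law with the features such that every $e_s$ is almost surely nonzero.

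Write $U_s:=\Delta_s/|\Delta_s|$, and let $D:=(x_i,z_i)_{i\le N}$ be the retained features. Let $m>0$ solve $1/m=\lambda+1/(1+\gamma m)$, and put

$$m_2:=-\partial_\lambda m,\qquad b:=\frac1{1+\gamma m},\qquad\theta:=bm,\qquad\chi:=\gamma\theta^2=1-\frac{m^2}{m_2}\in(0,1).\tag{3}$$

The last equality follows by differentiating the equation for $m$.

A *release* $\mathcal T$ is any randomized function of the sample, such as the list of published updates. Its *error* is

$$\mathcal E(\mathcal T):=\frac1k\sum_{s=1}^k\mathbb E\,\big|U_s-\mathbb E[U_s\mid\mathcal T]\big|^2 .\tag{4}$$

This covers the usual relative tolerance. Suppose that $\mathcal T$ contains updates $B_s$ with $|B_s-\Delta_s|^2\le\varepsilon|\Delta_s|^2$, where $\varepsilon<1$, except for a vanishing expected fraction of the requests. This inequality implies $\langle\hat B_s,U_s\rangle\ge\sqrt{1-\varepsilon}$. The estimate $\sqrt{1-\varepsilon}\,\hat B_s$ then shows that $\mathcal E(\mathcal T)\le\varepsilon+o(1)$.

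An *attack* is a randomized function of $\mathcal T$ that outputs a list $\mathcal L$ of at most $\Lambda$ rank-one matrices of unit norm. It may depend on the joint law of the sample and the release. Its *exposure* is

$$\mathcal X(\mathcal L):=\frac1N\sum_{i\le N}\mathbb E\max_{vu^\top\in\mathcal L}|\langle\hat x_i,v\rangle\langle\hat z_i,u\rangle| .\tag{5}$$

We call the attack *short* if $\log\Lambda=o(d)$. A short attack that ignores the release has vanishing exposure (Lemma S6). Exposure tending to one means that both feature directions of almost every retained record appear in the list, up to sign and a vanishing error.

## 4 EXACT LAW FOR ERROR AND EXPOSURE

**Theorem 1** (Error and exposure). *Suppose that Assumption 1 holds and $k\ge d\log^4d$.*

*(a) For every sequence of releases and every fixed $\omega>0$, there is an attack with polynomially many candidates such that*

$$\mathcal X(\mathcal L)\ge1-\mathcal E(\mathcal T)/\chi-\omega-o(1).$$

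*(b) For every sequence of releases, there is an attack with $N$ candidates such that*

$$\mathcal X(\mathcal L)\ge\big(1-\mathcal E(\mathcal T)/\chi\big)_+^2-o(1).$$

*(c) For every $\beta\in[0,1]$, there are releases with $\mathcal E(\mathcal T)\to\chi(1-\beta)$ against which every short attack has $\mathcal X(\mathcal L)\le\beta+o(1)$.*

For example, take $\gamma=1$ and $\lambda=1/2$, so that $\chi=1/4$. Any procedure meeting a relative tolerance of $0.05$ allows exposure arbitrarily close to $0.8$. The releases in (c) are random mixtures of the two extreme cases, so optimality refers to the expected quantities (4) and (5).

### 4.1 WHY AN ACCURATE RELEASE IDENTIFIES THE RECORDS

Put $R:=H_k^{-1}$, $\psi_s:=\phi_{N+s}/d$ and $Z_s:=(R-mI)\psi_s$. Up to sign and a vanishing error, $U_s$ equals $(m\psi_s+Z_s)/\sqrt{m_2}$. The term $Z_s$ is the high-rank part of the correction.

The observer draws a second sample from the posterior distribution given $\mathcal T$. We mark its quantities with primes. If $\mathcal E<\chi$, then $Z_s$ and $Z_s'$ must be correlated. The procedure controls the coupling of the two samples, so we need to know what can produce this correlation under any coupling. The answer is that individual records must resemble each other.

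For $\omega\in(0,1)$ and $i,j\le N$, define

$$C_{ij}:=\langle\hat\phi_i,\hat\phi'_j\rangle,\qquad w_i:=\min\Big\{1,\Big(\sum_{j:\,|C_{ij}|>\omega}C_{ij}^2\Big)^{1/2}\Big\},\qquad\bar w:=\frac1N\sum_{i\le N}\mathbb Ew_i .$$

**Proposition 2** (Two coupled samples). *Let two feature samples each satisfy Assumption 1, with $k\ge d\log^4d$. For every sequence of couplings and every fixed $\omega\in(0,1)$,*

$$\frac1k\sum_{s=1}^k\mathbb E|\langle Z_s,Z'_s\rangle|\le\chi m_2\,(\bar w+\sqrt\omega)+o(1).\tag{6}$$

The left side expands into a sum over pairs of records, one from each sample. Pairs with a visible overlap give the right side. The difficulty is that there are order $n^2$ other pairs, and the coupling could align their small contributions.

To exclude this, we replace the second inverse Hessian by an unbiased estimate of its polynomial expansion, built from a fraction of order $\delta$ of the records. After smoothing, these records carry only $O(\delta nd)$ nats about the first sample. The estimate is very noisy, but its noise is spread over $k\gg d$ requests. It is therefore small in the $d$ coordinates that interact with one feature vector. Gaussian integration by parts then bounds the total contribution of the other pairs by $O(\sqrt\delta)$, and $\delta$ is arbitrary. Appendices B–D give the proof, and Appendix E deduces Theorem 1.

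## 5 INFORMATION, MEMORY AND THE NUMBER OF DELETIONS

Reconstruction requires information, so Theorem 1 bounds the mutual information between the release and the retained features.

**Corollary 3** (Information). *Suppose that Assumption 1 holds and $k\ge d\log^4d$. Fix $0<\varepsilon\le\chi$. If $\mathcal E(\mathcal T)\le\varepsilon+o(1)$, then*

$$I(D;\mathcal T)\ge\big(\log(\chi/\varepsilon)-o(1)\big)\,nd .$$

*Conversely, some release has $\mathcal E(\mathcal T)\le\varepsilon+o(1)$ and $I(D;\mathcal T)\le nd\log(C/\varepsilon)$, where $C=C(\gamma,\lambda)$.*

The second release is essentially a noisy copy of the dataset. As $\varepsilon\to0$, no procedure discloses less to leading order.

**Corollary 4** (Memory and privacy). *Suppose in addition that the observations $(x_i,z_i,y_i)$ are independent.*

*(a) Suppose that a release is computed from the deleted observations and a stored summary of the sample, with the model counted as part of the summary. Error at most $\varepsilon+o(1)$ requires a summary of at least $(\log_2(\chi/\varepsilon)-o(1))\,nd$ bits.*

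*(b) Suppose that a release is $(\varepsilon_0,\delta_0)$-differentially private under replacement of one retained observation, with $\varepsilon_0=o(d)$ and $\delta_0\to0$. Then $\mathcal E(\mathcal T)\ge\chi-o(1)$.*

The model, a diagonal Hessian and the K-FAC factors (Martens and Grosse, 2015) consist of $O(d^2)$ numbers. At $o(d)$ bits per number, they cannot improve on $\chi$ in this setting, however they are used.

The number of deletions in Theorem 1 is optimal up to the logarithmic factor.

**Proposition 5** (Few deletions). *Under Assumption 1 with $k=o(d)$, there are releases with $\mathcal E(\mathcal T)\to0$ against which every short attack has $\mathcal X(\mathcal L)\to0$.*

## 6 COMPLETING A RECORD IN POLYNOMIAL TIME

Suppose that the exact retrained models are published and that the observer knows $z_i$ for one retained record. For instance, $z_i$ may describe a public item and $x_i$ a private user. Viewing $U_s$ as a matrix, the observer forms

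$$\Sigma_i:=\frac{d^2}k\sum_{s=1}^k(U_s\hat z_i)(U_s\hat z_i)^\top\in\mathbb R^{d\times d}.$$

**Theorem 6** (Spectral completion). *Suppose that Assumption 1 holds and $k\ge d\log^4d$. For each $i\le N$,*

$$\big\|\Sigma_i-I_d+(1-b^2)\,\hat x_i\hat x_i^\top\big\|\xrightarrow{\mathbb P}0 .$$

*Hence a unit eigenvector $v_i$ for the smallest eigenvalue of $\Sigma_i$ satisfies $|\langle v_i,\hat x_i\rangle|\xrightarrow{\mathbb P}1$.*

A retained record resists changes to its own prediction. Across deletions, that prediction therefore moves less than the others, by the factor $b$. Forming $\Sigma_i$ takes $O(kd^2)$ operations and uses neither $\lambda$ nor any other record. By symmetry in $i$, the attack completes all but a vanishing fraction of the retained records. Appendix F gives the proof.

## 7 CONCLUSION

In Gaussian bilinear ridge regression with $n\asymp d^2$ and $d\log^4d\le k=o(n)$ nonadaptive deletions, the error $\chi$ separates releases that need expose nothing from releases that must expose retained records. Below $\chi$, the unavoidable exposure is $1-\mathcal E/\chi$. Higher rank improves agreement with retraining, but any fixed improvement is obtained by publishing information about those records.

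The results concern feature directions, not responses. They give no attack on releases so noisy that $\mathcal E\ge\chi$. Other feature distributions, the range $d\le k<d\log^4d$, and efficient reconstruction without side information remain open.

## A NOTATION AND STANDARD ESTIMATES

Constants may depend on $\gamma$ and $\lambda$. Let $\operatorname{mat}$ be the inverse of $\operatorname{vec}$. Define $P_z:\mathbb R^d\to\mathbb R^p$ by $P_zx:=\operatorname{vec}(xz^\top)$. Then $P_z^\top w=\operatorname{mat}(w)z$ and $\|P_z\|=|z|$. Put

$$E_i:=\phi_i\phi_i^\top-I,\qquad\tilde E_i:=\phi_i\phi_i^\top-P_{z_i}P_{z_i}^\top=P_{z_i}(x_ix_i^\top-I)P_{z_i}^\top .$$

Let $R_i$ be $R$ computed without record $i$. Let $\Psi$ and $Z=(R-mI)\Psi$ be the $p\times k$ matrices with columns $\psi_s$ and $Z_s$. Sums over records run over $1,\dots,N$ unless stated otherwise.

An event is *negligible* if its probability is $O(d^{-A})$ for every $A$. We write $\xi=O_*(a)$ if, for every $A$, there is $C$ with $\mathbb P(|\xi|>Ca)\le d^{-A}$ for large $d$. Such bounds survive maxima over polynomially many indices. Every variable below has polynomially bounded moments of each fixed order. Hence our $O_*$ bounds also hold in each $L^q$, and negligible events can be ignored in expectations. The Poincaré, Efron–Stein, symmetrization and concentration inequalities used below are in Boucheron et al. (2013).

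**Lemma S1.** *Under Assumption 1, the following hold.*

*(i) A polynomial $\xi$ of degree $r$ in independent Gaussians satisfies $\|\xi\|_{L^q}\le q^{r/2}\|\xi\|_{L^2}$ for $q\ge2$. Hence $\xi=O_*(\|\xi\|_{L^2}\log^{r/2}d)$.*

*(ii) If $A$ is symmetric and independent of $\phi_i$, then $\phi_i^\top A\phi_i-\operatorname{tr}A=O_*(\sqrt d\,\|A\|_{\rm F}\log^2d)$.*

*(iii) $\|\sum_{i\le n}\phi_i\phi_i^\top\|=O_*(n)$. In particular, $\|\Psi\|=O_*(1)$.*

*(iv) Let $(Y_l)$ be at most $n$ martingale differences in $\mathbb R^{d\times d}$. Suppose that $\sum_l\mathbb E_{l-1}Y_lY_l^\top$ and $\sum_l\mathbb E_{l-1}Y_l^\top Y_l$ have norm at most $\sigma^2$, and that $(\mathbb E\|Y_l\|^q)^{1/q}\le\beta q^2$ for all $q\ge2$. Then $\|\sum_lY_l\|=O_*(\sigma\sqrt{\log d}+\beta\log^3d)$.*

*(v) Put $h:=\lceil d/\log d\rceil$. Let $\kappa d$ be the maximum of $\sum_{j\in J}\langle u,x_j\rangle^2$ and $\sum_{j\in J}\langle u,z_j\rangle^2$ over unit vectors $u$ and sets with $|J|\le2h$. Then $\kappa=O_*(1)$.*

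*Proof.* (i) This is hypercontractivity (Janson, 1997, Chapter 5), followed by Markov's inequality with $q\asymp\log d$.

(ii) The squared gradient in $(x_i,z_i)$ is at most $4|A\phi_i|^2(|x_i|^2+|z_i|^2)$. By (i) and the Gaussian Poincaré inequality, the variance is at most $Cd\|A\|_{\rm F}^2$. Apply (i) with $r=4$.

(iii) Bandeira et al. (2023) prove that a centered Gaussian matrix $\Phi$ with dimensions at most $M$ satisfies $\mathbb E\|\Phi\|\le C(\sigma+v\log^{3/2}M)$. Here $\sigma^2=\max(\|\mathbb E\Phi\Phi^\top\|,\|\mathbb E\Phi^\top\Phi\|)$, and $v^2$ is the norm of the covariance of the entries. Apply this to $\Phi=[\phi_1,\dots,\phi_n]$ given the $z_i$. Then $v^2=\max_i|z_i|^2=O_*(d)$ and $\sigma^2=\max(\|\sum_iz_iz_i^\top\|,dv^2)=O_*(n)$. Gaussian concentration with Lipschitz constant $v$ gives the tail bound.

(iv) Truncate each $Y_l$ at norm $K:=C\beta\log^2d$ and recenter it conditionally. This does not increase the conditional variances. For large $C$, it changes the sum by at most $\beta d^{-A}$ in expected norm. The matrix Freedman inequality (Tropp, 2011) bounds the tail of the new sum at level $a$ by $2d\exp(-a^2/(2\sigma^2+4Ka/3))$.

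(v) A standard Gaussian $d\times2h$ matrix has norm above $\sqrt d+\sqrt{2h}+a$ with probability at most $e^{-a^2/2}$. There are $e^{O(d)}$ sets $J$. □

We record three consequences. First, let $J$ be a fixed set and let $w$ be independent of the records in $J$. By (i), part (iv) applies to $\operatorname{mat}(E_jw)/n$ with $\sigma^2=C|w|^2d/n$ and $\beta=C|w|d/n$. Thus

$$\Big\|\operatorname{mat}\Big(\frac1n\sum_{j\in J}E_jw\Big)\Big\|=O_*\big(|w|\sqrt{\log d/d}\big).\tag{A.1}$$

Second, the empirical spectral distribution of $n^{-1}\sum_i\phi_i\phi_i^\top$ converges in probability to the Marchenko–Pastur law of ratio $\gamma$ (Lytova, 2017). This gives $p^{-1}\operatorname{tr}R\to m$ and $p^{-1}\operatorname{tr}R^2\to m_2$. Adding or removing $o(n)$ records changes these normalized traces by $o(1)$. With $\tau_i:=1+\phi_i^\top R_i\phi_i/n$, part (ii) therefore gives, in each $L^q$,

$$\max_i|\tau_i-b^{-1}|\to0,\qquad\max_i\big|p^{-1}|R_i\phi_i|^2-m_2\big|\to0,\qquad\max_s\big||H_s^{-1}\psi_s|^2-m_2\big|\to0.\tag{A.2}$$

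Third, outside a negligible event, every $|x_i|^2/d$ and $|z_i|^2/d$ is within $d^{-1/3}$ of one, and distinct feature vectors have absolute cosine at most $d^{-1/3}$. Any bounded number of normalized feature vectors is then orthonormal up to $o(1)$. Uniformly over unit vectors $v,u$ and sets $J$ of bounded size,

$$\sum_{j\in J}\langle v,\hat x_j\rangle^2\le1+o(1),\qquad\sum_{j\in J}\langle u,\hat z_j\rangle^2\le1+o(1),\qquad\sum_{j\in J}|\langle P_uv,\hat\phi_j\rangle|\le1+o(1).\tag{A.3}$$

The last bound follows from the first two by Cauchy–Schwarz.

## B EXPANDING THE INVERSE HESSIAN OVER THE RECORDS

All estimates in this section involve one sample. They can therefore be used under any coupling.

For a random $p\times p$ matrix, put $\|A\|_\circ^2:=\mathbb E\|A\|_{\rm F}^2/p$. If $A$ is a function of $D$, then $\mathbb E\|A\Psi\|_{\rm F}^2=k\|A\|_\circ^2$. Define

$$K_t:=n^{-t}\sum_{j_1,\dots,j_t\ \rm distinct}E_{j_t}\cdots E_{j_1},\qquad K_0:=I .$$

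Let $K_{t,j}$ be the same sum without record $j$, so that $K_t=n^{-1}\sum_jE_jK_{t-1,j}$. For a fixed $L\ge1$, put $Q_j:=m\sum_{t=0}^L(-\theta)^tK_{t,j}$.

**Lemma S2.** *For both $F_i=E_i$ and $F_i=\tilde E_i$,*

$$\Big\|R-mI+\frac\theta n\sum_iF_iR_i\Big\|_\circ\to0.\tag{B.1}$$

*Moreover, with $C$ independent of $L$,*

$$\|R_j-Q_j\|_\circ+\Big\|R-mI+\frac\theta n\sum_iE_iQ_i\Big\|_\circ\le\frac C{\sqrt L}+o(1).\tag{B.2}$$

*Proof.* The Sherman–Morrison formula gives $R_i\phi_i=\tau_iR\phi_i$ and $R_i-R=n^{-1}\tau_iR\phi_i\phi_i^\top R$. By (A.2) and Lemma S1(iii),

$$\frac1n\sum_i\phi_i\phi_i^\top R_i=\frac1n\sum_i\tau_i\phi_i\phi_i^\top R=b^{-1}(I-\lambda R)+o(1)$$

in $\|\cdot\|_\circ$. Put $M_i:=\phi_i\phi_i^\top-F_i$, which is $I$ or $P_{z_i}P_{z_i}^\top$. Since $n\gg d$, the sample covariance of the $z_i$ tends to the identity in operator norm. Thus $n^{-1}\sum_iM_iR=R+o(1)$. Also,

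$$\Big\|\frac1n\sum_iM_i(R_i-R)\Big\|_{\rm F}\le\frac1{\lambda n^2}\Big(\sum_i|\tau_iM_iR\phi_i|^2\Big)^{1/2}\Big\|\sum_i\phi_i\phi_i^\top\Big\|^{1/2}=O_*(1),$$

because $|M_iR\phi_i|=O_*(d^2)$. This term vanishes in $\|\cdot\|_\circ$. Therefore $n^{-1}\sum_iF_iR_i=b^{-1}(I-\lambda R)-R+o(1)$. By (3), the right side equals $-(R-mI)/\theta+o(1)$, which proves (B.1).

Let $\mathcal P_t$ be the orthogonal projection onto the terms of the Hoeffding decomposition that involve exactly $t$ records. Suppose that each $A_i$ has order exactly $t-1$ and does not involve record $i$. Each set of $t$ records receives at most $t$ contributions in $\sum_iE_iA_i$. Since $\mathbb EE_i^2=((d+2)^2-1)I$,

$$\Big\|\frac1n\sum_iE_iA_i\Big\|_\circ^2\le\frac t{n^2}\sum_i\|E_iA_i\|_\circ^2\le Ct\max_i\|A_i\|_\circ^2.\tag{B.3}$$

Apply $\mathcal P_t$ to (B.1) with $F_i=E_i$. This gives $\mathcal P_0R=mI+o(1)$ and, for $t\ge1$,

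$$\mathcal P_tR=-\frac\theta n\sum_iE_i\,\mathcal P_{t-1}R_i+o(1).$$

These statements hold for any retained sample size $n-o(n)$, so they also apply to $R_i$. Induction on $t$, using (B.3), yields $\mathcal P_tR=m(-\theta)^tK_t+o(1)$.

It remains to bound the high orders. Let $\mathbb E_i$ integrate over record $i$. The matrix $R-R_i$ has rank one and norm at most $1/\lambda$, so

$$\sum_tt\,\|\mathcal P_tR\|_\circ^2=\sum_i\|R-\mathbb E_iR\|_\circ^2\le\sum_i\|R-R_i\|_\circ^2\le\frac N{p\lambda^2}.$$

The orders above $L$ thus have total norm at most $C/\sqrt L$. Truncating $R_j$ at order $L$ and $R$ at order $L+1$ gives (B.2). □

We next represent $K_t$ by minibatches. Fix $t\ge1$ and $0<\delta\le1/t$. Give the retained records independent labels $\ell_j\in\{0,\dots,t\}$, independent of everything else, with $\mathbb P(\ell_j=l)=\delta$ for $l\ge1$. Define

$$T_l:=\frac1{\delta n}\sum_{j:\,\ell_j=l}E_j .$$

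Let $\mathbb E_\ell$ denote expectation over the labels. A record has only one label, so $\mathbb E_\ell[T_t\cdots T_1]=K_t$. By Lemma S1(iii), $\|T_l\|=O_*(1)$, and this bound holds simultaneously for all subsums of $T_l$.

**Lemma S3.** *Uniformly in $s$, both $U_s-\operatorname{sign}(e_s)\,m_2^{-1/2}(m\psi_s+Z_s)$ and $\|\operatorname{mat}Z_s\|$ tend to zero in $L^2$.*

*Proof.* The matrix $H_s^{-1}-R$ is independent of $\psi_s$, has rank at most $k$, and has norm at most $1/\lambda$. Thus $\mathbb E|(H_s^{-1}-R)\psi_s|^2\le k/(p\lambda^2)\to0$. The first claim follows from (2) and (A.2).

For $t\ge1$, apply (A.1) given the labels, with $w=T_{t-1}\cdots T_1\psi_s$. Jensen's inequality gives $\|\operatorname{mat}(K_t\psi_s)\|\to0$ in $L^2$. By (B.2), $Z_s$ is within $C/\sqrt L+o(1)$ in $L^2$ of a fixed linear combination of $K_1\psi_s,\dots,K_{L+1}\psi_s$. Let $L\to\infty$. □

## C THE MINIBATCH ESTIMATE IN THE DIRECTION OF ONE FEATURE

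Fix $\eta\in(0,1)$. For a unit vector $u\in\mathbb R^d$, put $J(u):=\{j\le N:|\langle u,\hat z_j\rangle|>\eta\}$. By (A.3), $|J(u)|\le2/\eta^2$ for all $u$, outside a negligible event. Let $T_t^u$ be $T_t$ without the records in $J(u)$, and define

$$B(u):=T_t^u\,T_{t-1}\cdots T_1\Psi,\qquad\text{so that}\qquad\mathbb E_\ell B(u)=\frac1n\sum_{j\notin J(u)}E_jK_{t-1,j}\Psi.\tag{C.1}$$

**Lemma S4.** *Let $k\ge d\log^4d$. Put $\Xi:=\sup_{u,c}\mathbb E_\ell|P_u^\top B(u)c|^2$, where $u\in\mathbb R^d$ and $c\in\mathbb R^k$ are unit vectors. Then*

$$\|\Xi\|_{L^2}\le\big(C_t+C_{t,\delta}\,\eta+o(1)\big)\frac k{d^2},$$

*where $C_t$ depends on neither $\delta$ nor $\eta$, and $C_{t,\delta}$ does not depend on $\eta$.*

*Proof.* Write $f:=P_u^\top B(u)c$ and $V:=T_{t-1}\cdots T_1\Psi$. For $j$ in batch $t$, put $g_j:=V^\top\phi_j\in\mathbb R^k$. Given the labels, $V$ is independent of this batch. Also $\|V\|=O_*(1)$, so $\operatorname{tr}VV^\top=O_*(k)$ and $\|VV^\top\|_{\rm F}=O_*(\sqrt k)$. Lemma S1(i)–(iii) and $k\ge d\log^4d$ give

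$$\max_j|g_j|^2=O_*(k),\qquad\max_{j\ne j'}|\langle g_j,g_{j'}\rangle|=O_*(\sqrt k\log^2d),\qquad\Big\|\sum_jg_jg_j^\top\Big\|=O_*(n).\tag{C.2}$$

By Lemma S1(v), all but the $h$ largest values of $\langle u,z_j\rangle^2$ are at most $\kappa\log d$. The same holds for the $x_j$. We bound the mean and the variance of $f$ over the labels separately.

**The mean.** By (C.1), $\mathbb E_\ell f$ does not depend on $\delta$. We may therefore take $\delta=1/t$ in this step. Restoring the records in $J(u)$ changes $f$ by at most

$$\frac tn\big(\kappa d\max_j|g_j|+h\|V\|\big)=O_*(\sqrt k/d),$$

because $|J(u)|\le h$ for large $d$. Given $V$ and the labels, $T_tV$ is a sum of independent centered terms. Symmetrization with independent signs $r_j$ gives

$$\Big\|\sup_{u,c}|P_u^\top T_tVc|\Big\|_{L^4}\le\frac{2t}n\Big\|\sup_{v,u}\Big|\sum_jr_j\xi_jg_j\Big|\Big\|_{L^4},\qquad\xi_j:=\langle v,x_j\rangle\langle u,z_j\rangle,$$

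where $v$ also ranges over unit vectors. The supremum on the right is at most twice the maximum over a pair of $1/4$-nets, which gives at most $81^d$ pairs.

Fix such a pair. The indices of the $h$ largest $|\langle v,x_j\rangle|$ and the $h$ largest $|\langle u,z_j\rangle|$ contribute at most $\kappa d\max_j|g_j|$, by Cauchy–Schwarz. All other indices have $|\xi_j|\le\kappa\log d$. The norm of their sum is a convex function of the signs. Uniformly over the pair, its mean and Lipschitz constant are at most

$$\Big(\sum_j\xi_j^2\Big)^{1/2}\max_j|g_j|=O_*(\sqrt{nk})\qquad\text{and}\qquad\kappa\log d\,\Big\|\sum_jg_jg_j^\top\Big\|^{1/2}=O_*(\sqrt n\log d).$$

Talagrand's convex concentration inequality and a union bound show that the supremum is $O_*(d\sqrt k+\sqrt{nk}+\sqrt{nd}\log d)=O_*(d\sqrt k)$. By Jensen's inequality,

$$\Big\|\sup_{u,c}|\mathbb E_\ell f|^2\Big\|_{L^2}\le C_tk/d^2.\tag{C.3}$$

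**The variance.** Return to general $\delta$. Let $f_j$ be $f$ with $\ell_j$ replaced by zero. The Efron–Stein inequality gives $\mathbb E_\ell|f-\mathbb E_\ell f|^2\le\mathbb E_\ell\sum_j|f-f_j|^2$. We bound the sum uniformly in $u$ and $c$, one batch at a time.

For $j\notin J(u)$ in batch $t$,

$$f-f_j=\frac1{\delta n}\big(\langle u,z_j\rangle\langle g_j,c\rangle x_j-P_u^\top Vc\big).$$

With $\alpha_j:=\langle u,z_j\rangle^2$, this batch contributes at most $O_*(d^{-3})\sum_{j\notin J(u)}\alpha_j\langle g_j,c\rangle^2+O_*(1/n)$. Let $\mathcal H$ index the $h$ largest $\alpha_j$ in this sum. The terms outside $\mathcal H$ sum to $O_*(n\log d)$ by (C.2). On $\mathcal H$, we have $\alpha_j\le\eta^2\kappa d$ and $\sum_{\mathcal H}\alpha_j\le\kappa d$. Hence

$$\sum_{j\in\mathcal H}\alpha_j\langle g_j,c\rangle^2\le\Big(\sum_{j,j'\in\mathcal H}\alpha_j\alpha_{j'}\langle g_j,g_{j'}\rangle^2\Big)^{1/2}=O_*\big(\eta dk+d\sqrt k\log^2d\big).$$

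Batch $t$ therefore contributes $O_*(\eta k/d^2+\sqrt k\log^2d/d^2+\log d/d)$, with constants independent of $\eta$.

For $j$ in a batch $l<t$, put $Y:=T_{t-1}\cdots T_{l+1}$ and $w:=T_{l-1}\cdots T_1\Psi c$. Then

$$f-f_j=\frac1{\delta n}\big(\langle\phi_j,w\rangle\,P_u^\top T_t^uY\phi_j-P_u^\top T_t^uYw\big).$$

The vector $Y\phi_j$ is independent of batch $t$ and has norm $O_*(d)$. By (A.1), $|P_u^\top T_tY\phi_j|=O_*(\sqrt{d\log d})$ uniformly in $u$. Each of the boundedly many records $j'\in J(u)$ in batch $t$ changes this vector by at most $|E_{j'}Y\phi_j|/(\delta n)=O_*(\log d)$, by Lemma S1(i). Finally, $\sum_j\langle\phi_j,w\rangle^2=O_*(n)$ and $|T_t^uYw|=O_*(1)$. Batch $l$ thus contributes $O_*(\log d/d)$.

Both $\log d/d$ and $\sqrt k\log^2d/d^2$ are $o(k/d^2)$. Adding (C.3) proves the lemma. □

## D PROOF OF THE INEQUALITY FOR TWO COUPLED SAMPLES

### D.1 INTEGRATION BY PARTS WITH SIDE INFORMATION

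**Lemma S5.** *Let $G$ be a standard Gaussian vector and $\mathcal S$ any random variable. Let $g$ be standard Gaussian and independent of $(G,\mathcal S)$. For $0<\rho<1$, put $G^\rho:=\rho G+\sqrt{1-\rho^2}\,g$. Let the $x_i$ be disjoint blocks of coordinates of $G^\rho$. Let each $A_i$ be a square matrix with finite moments that is a function of $\mathcal S$ and the coordinates of $G^\rho$ outside $x_i$. Then*

$$\Big|\mathbb E\sum_i(x_i^\top A_ix_i-\operatorname{tr}A_i)\Big|^2\le\frac{2I(G;\mathcal S)}{1-\rho^2}\sum_i\mathbb E|A_ix_i|^2 .$$

*Proof.* Put $\sigma:=\sqrt{1-\rho^2}$ and $\zeta:=\sigma G-\rho g$. Then $\zeta$ is standard Gaussian, it is independent of $G^\rho$, and $G^\rho-g/\sigma=(\rho/\sigma)\zeta$. Let $g_i$ and $\zeta_i$ be the blocks corresponding to $x_i$. Integrating over $g_i$ gives $\mathbb E\langle g_i,A_ix_i\rangle=\sigma\,\mathbb E\operatorname{tr}A_i$. Thus

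$$\mathbb E\sum_i(x_i^\top A_ix_i-\operatorname{tr}A_i)=\frac\rho\sigma\,\mathbb E\sum_i\big\langle\mathbb E[\zeta_i\mid G^\rho,\mathcal S],A_ix_i\big\rangle .$$

The squared norm of the mean of any distribution is at most twice its relative entropy with respect to the standard Gaussian. Therefore

$$\mathbb E\big|\mathbb E[\zeta\mid G^\rho,\mathcal S]\big|^2\le2I(\zeta;G^\rho,\mathcal S)=2I(\zeta;\mathcal S\mid G^\rho)\le2I(G,g;\mathcal S)=2I(G;\mathcal S).$$

Cauchy–Schwarz completes the proof. □

### D.2 PROOF OF PROPOSITION 2

Let $G$ and $G'$ collect all the features of the two samples. Let $\Omega$ be the diagonal matrix of the signs of $\langle Z_s,Z_s'\rangle$, with zero assigned the sign $+1$. The left side of (6) is $k^{-1}\mathbb E\langle Z\Omega,Z'\rangle$. We use parameters $\rho,L,\delta,\eta$, which stay fixed as $d\to\infty$.

**Smoothing.** Replace $G$ and $G'$ by $G^\rho$ and $G'^\rho$, using independent noises, and keep $\Omega$ unchanged. The Hermite expansion shows that a polynomial $F$ of degree at most four satisfies $\mathbb E|F(G)-F(G^\rho)|^2\le2(1-\rho^4)\mathbb E|F(G)|^2$. Apply this to the entries of each $\phi_i\phi_i^\top$ and of $\Psi$. The differences for distinct records are independent and centered, so the resolvent identity gives

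$$\|R-R^\rho\|_\circ^2\le C(1-\rho),\qquad\mathbb E\|Z-Z^\rho\|_{\rm F}^2\le Ck(1-\rho).\tag{D.1}$$

Hence $k^{-1}\mathbb E\langle Z\Omega,Z'\rangle$ changes by at most $C\sqrt{1-\rho}$.

Outside a negligible event, each $C_{ij}$ becomes $\rho^4C_{ij}+o(1)$, uniformly in $i$ and $j$. For large $d$, no $w_i$ increases on this event. It suffices to prove the bound for the smoothed samples. From now on, all features and all quantities built from them, except $\Omega$, refer to the smoothed samples. The symbols $G$ and $G'$ still denote the original ones.

**Expansion.** Put $V_i:=R_i\Psi\Omega$ and $V_j':=Q_j'\Psi'$. Apply (B.1) with $\tilde E_i$ to the first sample and (B.2) to the second. By Cauchy–Schwarz,

$$\frac1k\mathbb E\langle Z\Omega,Z'\rangle=\frac{\theta^2}{n^2k}\,\mathbb E\sum_{i,j}\langle\tilde E_iV_i,E_j'V_j'\rangle+O(L^{-1/2})+o(1).\tag{D.2}$$

Write $i\sim j$ if $|\langle\hat z_i,\hat z_j'\rangle|>\eta$. We split the sum according to this relation.

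**Pairs with $i\not\sim j$.** Take $\delta\le1/(L+1)$. Let $B'(u)$ be the matrix (C.1) for the second sample. These pairs contribute $\theta^2m\sum_{t=1}^{L+1}(-\theta)^{t-1}\Gamma_t$, where

$$\Gamma_t:=\frac1{nk}\mathbb E\sum_i\langle\tilde E_iV_i,B'(\hat z_i)\rangle=\frac1{nk}\mathbb E\sum_i(x_i^\top A_ix_i-\operatorname{tr}A_i),\qquad A_i:=P_{z_i}^\top B'(\hat z_i)V_i^\top P_{z_i}.$$

Let $\mathcal S$ consist of $\Omega$, the labels, and the smoothed features of those records of the second sample that are deleted or have a nonzero label. Then $A_i$ is a function of $\mathcal S$ and the first smoothed sample without $x_i$. The noise added to $G$ is independent of $(G,\mathcal S)$. Lemma S5 therefore applies.

Given the labels, the features in $\mathcal S$ depend on $G$ only through the corresponding coordinates of $G'$. Each record passes through $2d$ Gaussian channels, each carrying $\frac12\log\frac1{1-\rho^2}$ nats. The matrix $\Omega$ takes at most $2^k$ values. Hence

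$$I(G;\mathcal S)\le(t\delta N+k)\,d\log\frac1{1-\rho^2}+k\log2\le C_\rho\,(t\delta+o(1))\,nd .$$

Put $c_i:=V_i^\top\phi_i$. Its norm is $|\Psi^\top R_i\phi_i|=O_*(\sqrt k)$, as in (C.2). We have $A_ix_i=P_{z_i}^\top B'(\hat z_i)c_i$, and the labels are independent of both samples and of $\Omega$. Lemma S4 for the second sample gives

$$\mathbb E|A_ix_i|^2\le\mathbb E\big[|z_i|^2|c_i|^2\,\Xi'\big]\le C\big(C_t+C_{t,\delta}\eta+o(1)\big)\frac{k^2}d .$$

Lemma S5 now yields

$$\limsup_{d\to\infty}\Gamma_t^2\le C_\rho\,t\delta\,(C_t+C_{t,\delta}\eta).\tag{D.3}$$

This tends to zero when first $\eta\to0$ and then $\delta\to0$.

**Pairs with $i\sim j$.** By (A.3), each index belongs to at most $2/\eta^2$ such pairs, and

$$\max_i\sum_{j:\,i\sim j}|C_{ij}|\le1+o(1),\qquad\max_j\sum_{i:\,i\sim j}|C_{ij}|\le1+o(1).\tag{D.4}$$

By (B.2), $\|Q_j'\|_\circ$ is bounded. Lemma S1(i) then shows that $\|V_j'\|_{\rm F}$ and $|V_j'^\top\phi_j'|$ are $O_*(\sqrt k\log^{C_L}d)$. Also $\|V_i\|=O_*(1)$ and $\|P_{z_i}P_{z_i}^\top\|=O_*(d)$. Expanding $\tilde E_i$ and $E_j'$ gives

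$$\langle\tilde E_iV_i,E_j'V_j'\rangle=\langle\phi_i,\phi_j'\rangle\,\langle V_i^\top\phi_i,V_j'^\top\phi_j'\rangle+O_*\big((dk+d^2\sqrt k)\log^{C_L}d\big).$$

There are $O(n)$ pairs, so the remainders contribute $o(1)$ to (D.2).

Define $a_i:=k^{-1/2}\Psi^\top R_i\phi_i$, and define $a'_j$ in the same way. Then $k^{-1/2}V_i^\top\phi_i=\Omega a_i$ and

$$\mathbb E\big|k^{-1/2}V_j'^\top\phi_j'-a_j'\big|^2=\|Q_j'-R_j'\|_\circ^2\le C/L+o(1).$$

By (D.4) and Cauchy–Schwarz, this replacement costs $O(L^{-1/2})+o(1)$, with a constant independent of $\eta$. Since $\langle\phi_i,\phi_j'\rangle=(1+o(1))d^2C_{ij}$ and $\theta^2d^2/n\to\chi$, the pairs with $i\sim j$ contribute

$$\frac\chi N\sum_i\mathbb E\Big\langle\Omega a_i,\sum_{j:\,i\sim j}C_{ij}a_j'\Big\rangle+O(L^{-1/2})+o(1).\tag{D.5}$$

We claim that, within each sample and in each $L^q$,

$$\max_{i,l}\big|\langle a_i,a_l\rangle-m_2\mathbf 1_{\{i=l\}}\big|\to0.\tag{D.6}$$

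Given $D$, the inner product is an average of $k$ independent polynomials of degree four. By Lemma S1(i), it equals $p^{-1}\langle R_i\phi_i,R_l\phi_l\rangle+O_*(k^{-1/2}\log^2d)$. For $i=l$, use (A.2). For $i\ne l$, let $R_{il}$ omit both records. Lemma S1(i) bounds both $\phi_i^\top R_{il}\phi_l$ and $\phi_i^\top R_{il}^2\phi_l$ by $O_*(d\log^2d)$. The Sherman–Morrison formula then gives $|(R_i-R_{il})\phi_i|=O_*(\log^2d)$, and likewise with $i$ and $l$ exchanged. Thus $\langle R_i\phi_i,R_l\phi_l\rangle=O_*(d\log^2d)$, which proves (D.6).

By (D.6) and Cauchy–Schwarz, the expectation in (D.5) is at most $m_2\,\mathbb E(\sum_{j:i\sim j}C_{ij}^2)^{1/2}+o(1)$. By (D.4), this sum of squares is at most $1+o(1)$, and its terms with $|C_{ij}|\le\omega$ total at most $\omega+o(1)$. Its square root is therefore at most $w_i+\sqrt\omega+o(1)$. So (D.5) is at most

$$\chi m_2(\bar w+\sqrt\omega)+O(L^{-1/2})+o(1).$$

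Combine this with (D.1)–(D.3). Letting $d\to\infty$, $\eta\to0$, $\delta\to0$, $L\to\infty$ and $\rho\to1$, in this order, proves (6). □

## E PROOFS OF THE EXPOSURE LAW AND ITS CONSEQUENCES

### E.1 THE TWO ATTACKS

Given $\mathcal T$, draw a second sample, including responses, from the conditional law of the first. It has the same marginal law as the first, and the two are conditionally independent. Thus

$$1-\mathcal E(\mathcal T)=\frac1k\sum_s\mathbb E\big|\mathbb E[U_s\mid\mathcal T]\big|^2=\frac1k\sum_s\mathbb E\langle U_s,U_s'\rangle .$$

Apply Lemma S3 to both samples. Since $\operatorname{mat}\psi_s$ has rank one, $|\langle\psi_s,Z_s'\rangle|\le|\psi_s|\,\|\operatorname{mat}Z_s'\|$, which vanishes in $L^1$. The same holds for $\langle Z_s,\psi_s'\rangle$. Also $\mathbb E|\langle\psi_s,\psi_s'\rangle|\le1$. Proposition 2 and $m^2/m_2=1-\chi$ give

$$1-\mathcal E(\mathcal T)\le1-\chi+\chi(\bar w+\sqrt\omega)+o(1).$$

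Equivalently,

$$\bar w\ge1-\mathcal E(\mathcal T)/\chi-\sqrt\omega-o(1).\tag{E.1}$$

Put $J_i:=\{j:|C_{ij}|>\omega\}$. By (A.3), $|J_i|\le2/\omega$ and $\sum_{j\in J_i}|C_{ij}|\le1+o(1)$, outside a negligible event.

*Proof of Theorem 1(b).* Output $\hat\phi_1',\dots,\hat\phi_N'$. We have $w_i^2\le(1+o(1))\max_j|C_{ij}|$, so Jensen's inequality gives $\mathcal X\ge\bar w^2-o(1)$. The attack does not depend on $\omega$. Use (E.1) and let $\omega\to0$. □

*Proof of Theorem 1(a).* For every nonempty set $J$ of at most $2/\omega$ retained indices, take $\omega$-nets of the unit spheres of $\operatorname{span}\{x_j':j\in J\}$ and $\operatorname{span}\{z_j':j\in J\}$. Output all products $vu^\top$ from these pairs of nets. The list has at most $C_\omega N^{2/\omega}$ elements.

Project $\hat x_i$ and $\hat z_i$ onto the two spans for $J=J_i$. The spanning vectors are orthonormal up to $o(1)$. The product of the lengths of the projections is therefore at least

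$$\Big(\sum_{j\in J_i}\langle\hat x_i,\hat x_j'\rangle^2\Big)^{1/2}\Big(\sum_{j\in J_i}\langle\hat z_i,\hat z_j'\rangle^2\Big)^{1/2}-o(1)\ge w_i-o(1).$$

Passing to the nets loses at most $2\omega$. By (E.1), $\mathcal X\ge1-\mathcal E/\chi-\sqrt\omega-2\omega-o(1)$. Renaming $\omega$ finishes the proof. □

### E.2 EXPOSURE REQUIRES INFORMATION

**Lemma S6.** *For $d\ge3$, every attack with at most $\Lambda$ candidates satisfies*

$$I(D;\mathcal T)\ge N(d-2)\log\frac1{1-\mathcal X(\mathcal L)}-N\log(d^2\Lambda).$$

*In particular, if $I(D;\mathcal T)=o(nd)$, every short attack has vanishing exposure.*

*Proof.* For fixed unit vectors $v,u$, put $\alpha:=\langle\hat x_i,v\rangle$ and $\beta:=\langle\hat z_i,u\rangle$. The law of $\alpha^2$ is $\operatorname{Beta}(\frac12,\frac{d-1}2)$, which is stochastically dominated by $\operatorname{Beta}(1,\frac{d-1}2)$. Hence $\mathbb E(1-\alpha^2)^{-(d-2)/2}\le d-1$. Since $(1-|\alpha\beta|)^2\ge(1-\alpha^2)(1-\beta^2)$,

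$$\mathbb E(1-|\alpha\beta|)^{-(d-2)}\le d^2.\tag{E.2}$$

Let $X_i$ be the maximum in (5). The Donsker–Varadhan inequality and (E.2) give

$$(d-2)\,\mathbb E\log\frac1{1-X_i}\le I(x_i,z_i;\mathcal L)+\log(d^2\Lambda).$$

The feature pairs are independent, so $\sum_iI(x_i,z_i;\mathcal L)\le I(D;\mathcal L)\le I(D;\mathcal T)$. Sum over $i$ and apply Jensen's inequality. □

*Proof of Theorem 1(c).* Let $\mathcal T_0$ consist of the deleted features and the signs of the $e_s$. The deleted features are independent of $D$, so $I(D;\mathcal T_0)\le k\log2$. Every short attack on $\mathcal T_0$ has vanishing exposure by Lemma S6.

By Lemma S3, the estimate $\operatorname{sign}(e_s)\,m\psi_s/\sqrt{m_2}$ of $U_s$ has mean squared error $1-m^2/m_2+o(1)=\chi+o(1)$. Part (a) gives the reverse inequality, so $\mathcal E(\mathcal T_0)\to\chi$. Now toss an independent public coin. Release the whole sample with probability $\beta$, and release $\mathcal T_0$ otherwise. □

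*Proof of Corollary 3.* Apply Lemma S6 to the attack in Theorem 1(a). This gives $\liminf I(D;\mathcal T)/(nd)\ge-\log(\varepsilon/\chi+\omega)$. Let $\omega\to0$.

For the converse, release $\mathcal T_0$ and the smoothed features $D^\rho$. The information is at most $Nd\log\frac1{1-\rho^2}+k\log2$. By Lemma S3 and (D.1), the estimate $\operatorname{sign}(e_s)R^\rho\psi_s/\sqrt{m_2}$ has error at most $C(1-\rho)+o(1)$. Take $1-\rho$ to be a small multiple of $\varepsilon$. □

*Proof of Corollary 4.* For (a), the deleted observations are independent of $D$. A summary of $M$ bits therefore gives $I(D;\mathcal T)\le M\log2$, and Corollary 3 applies.

For (b), replace observation $i$ by an independent copy. The resulting list is independent of $(x_i,z_i)$. Differential privacy, (E.2) and Markov's inequality give, for each fixed $a\in(0,1)$,

$$\mathbb P(X_i\ge a)\le e^{\varepsilon_0}\Lambda d^2(1-a)^{d-2}+\delta_0 .$$

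Every short attack thus has vanishing exposure. Theorem 1(a) gives the claim. □

*Proof of Proposition 5.* Release each $U_s$ rounded to an $\omega_d$-net of the unit sphere of $\mathbb R^p$. The error is at most $\omega_d^2$, and the information is at most $kd^2\log(3/\omega_d)$. Since $k=o(d)$, this is $o(nd)$ when $\omega_d\to0$ slowly enough. Apply Lemma S6. □

## F PROOF OF SPECTRAL COMPLETION

Fix $i\le N$ and put $P:=P_{\hat z_i}$, which is an isometry. All matrix limits below are in operator norm and in probability.

**Averaging over deletions.** Put $q_s:=P^\top H_s^{-1}\phi_{N+s}$. By (2),

$$\Sigma_i=\frac1k\sum_s\frac{q_sq_s^\top}{|H_s^{-1}\psi_s|^2}.$$

Reveal $D$ first, and then the deleted features in reverse order. The matrix $H_s$ is known before $\phi_{N+s}$ is revealed, and the conditional mean of $q_sq_s^\top$ is $P^\top H_s^{-2}P$. By Lemma S1(i), the conditional mean of $|q_s|^2q_sq_s^\top$ has norm at most $Cd$. Lemma S1(iv) applies with $\sigma^2$ and $\beta$ both equal to $Cd/k$, and gives

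$$\Big\|\frac1k\sum_s\big(q_sq_s^\top-P^\top H_s^{-2}P\big)\Big\|=O_*\Big(\sqrt{\frac{d\log d}k}+\frac{d\log^3d}k\Big)\to0 .$$

By (A.2), the denominators in $\Sigma_i$ tend uniformly to $m_2$. The matrices $P^\top H_s^{-2}P$ are bounded. It therefore suffices to prove, uniformly in $s$, that

$$P^\top H_s^{-2}P-m_2\big(I-(1-b^2)\hat x_i\hat x_i^\top\big)\to0.\tag{F.1}$$

**Removing the target record.** Put $A:=(H_s-\phi_i\phi_i^\top/n)^{-1}$, which is independent of $(x_i,z_i)$. Rotation invariance of both feature vectors gives $\mathbb EA=(p^{-1}\mathbb E\operatorname{tr}A)I=(m+o(1))I$.

Let $A_l$ also omit record $l$. The Sherman–Morrison formula gives

$$P^\top(A_l-A)P=\frac{c_l}n\,v_lv_l^\top,\qquad v_l:=P^\top A_l\phi_l,\qquad0\le c_l\le1 .$$

Condition on $z_i$ and reveal the other records one at a time. The martingale differences of $P^\top AP$ are $-(\mathbb E_l-\mathbb E_{l-1})[c_lv_lv_l^\top]/n$, where $\mathbb E_l$ now conditions on the records revealed through step $l$. By Lemma S1(i), their conditional second moments have norm at most $Cd/n^2$. Lemma S1(iv), with $\sigma^2$ and $\beta$ both equal to $Cd/n$, yields $P^\top AP-mI\to0$.

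This holds for every fixed $\lambda$. For $a>0$, the difference quotient $(A(\lambda)-A(\lambda+a))/a$ is within $a/\lambda^3$ of $A(\lambda)^2$. Letting $a\to0$ after $d\to\infty$ gives $P^\top A^2P-m_2I\to0$.

**Restoring the target record.** Since $\phi_i=|\phi_i|P\hat x_i$, the Sherman–Morrison formula gives

$$H_s^{-1}P=AP\Big(I-\frac{|\phi_i|^2/n}{1+\phi_i^\top A\phi_i/n}\,\hat x_i\hat x_i^\top P^\top AP\Big).$$

The scalar fraction tends to $\gamma b$, and $\gamma bm=1-b$. The matrix in parentheses is therefore $I-(1-b)\hat x_i\hat x_i^\top+o(1)$. Hence

$$P^\top H_s^{-2}P=m_2\big(I-(1-b)\hat x_i\hat x_i^\top\big)^2+o(1),$$

which is (F.1). The matrix $I-(1-b^2)\hat x_i\hat x_i^\top$ has the simple smallest eigenvalue $b^2$, with eigenvector $\hat x_i$ and fixed spectral gap $1-b^2$. The eigenvector statement of Theorem 6 follows. □
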